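# Uncomputable Long-Run Stackelberg Values in Three-Player Finitely Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study three-player games repeated for $T$ rounds with perfect monitoring and no discounting. The players commit to algorithms in turn, best respond exactly, and break ties in favor of earlier players. For two players, Collina, Arunachaleswaran and Kearns showed that the Stackelberg value converges to the optimum of a linear program at rate $1/T$. We show that no theorem of this kind covers all three-player games.

For every one-dimensional cellular automaton with a finite initial configuration, we construct a game whose $T$-round value, for large $T$, is close to $1$ if the automaton accepts at time $T$ and is $0$ otherwise. In particular, one fixed game has a value that detects whether $T$ is prime. Even when the values converge, no algorithm approximates their limit within a constant below $1/2$, and there is no computable rate of convergence. For $T$ given in unary, approximating the value within any constant below $1/2$ is PSPACE-hard, where previously an inverse-polynomial error was known to be NP-hard. Our games are non-generic, and their first player has a single action and payoffs in $\{0,1\}$.

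## 1 Introduction

In a repeated Stackelberg game, a Leader announces an algorithm that will choose its actions from the history of play, and the other players respond with algorithms of their own. Collina, Arunachaleswaran and Kearns [CAK23] studied this model with a finite horizon $T$. Their two-player result says that the horizon hardly matters. A linear program that does not involve $T$ bounds the Leader's average payoff, and a simple commitment comes within $C/T$ of that bound, for a constant $C$ computable from the game.

For three players, they showed that approximating the value to within $A^k/T^{1/k}$ is NP-hard for every $k$, where $A$ is the granularity of the payoffs. The gap in their reduction is inverse-polynomial in the size of the game. This leaves room for much of the two-player theorem to survive. A constant error might be achievable in polynomial time. The value might also converge at a reasonable rate, to a limit that is merely expensive to compute.

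We rule out the second possibility, and the first unless $\mathrm P=\mathrm{PSPACE}$. In the following summary, Player 1's payoffs lie in $\{0,1\}$, so an error of $1/2$ is trivial to achieve.

- **The values can follow any cellular automaton.** Let $\mathcal L$ be the set of times at which a one-dimensional cellular automaton, started from a finite configuration, accepts. For any $\varepsilon>0$ we construct a game whose value at each $T\ge2$ is $\theta(1-2/T)$ if $T\in\mathcal L$ and $0$ otherwise, where $\theta\ge1-\varepsilon$ (Theorem 1). One can take $\mathcal L$ to be the primes (Corollary 1).
- **The limit is uncomputable even when it exists.** Deciding whether it is $0$ or at least $1-\varepsilon$ is as hard as the halting problem. No computable function of the game bounds the horizon needed to come within $1/4$ of it (Corollary 2).
- **Every nontrivial constant approximation is PSPACE-hard.** This holds with the number of actions, the granularity and the horizon all polynomially bounded (Theorem 2).

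These results use exact best responses and favorable tie-breaking, as in [CAK23]. Player 1 has one action in our games, so its value is determined by Player 2's optimal commitment against Player 3. The results therefore also show how complicated optimal *play* can be in a two-player game whose *value* converges at rate $1/T$. The construction relies on exact equalities between payoffs. We make no claim about generic games, games with a public randomization device, or the infinite-horizon game with limit-average payoffs.

**Our Techniques.** A repeated game has no state, so the computation must be stored elsewhere. We store it in the payoff that Player 2 has promised to Player 3. Player 2 can wait at no cost only while this promise is at least a threshold $H$. By promising less, Player 2 can earn a small bonus in the last round, but must randomize in every round to keep Player 3 obedient. Most outcomes of each randomization raise the promise to $H$ and forfeit the bonus. The expected bonus therefore decays exponentially in $T$.

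We arrange that the normalized bonus is at most a multiple of the square root of the shortfall in the promise. By the Cauchy–Schwarz inequality, a commitment meets this bound only if its surviving branches all meet it at the same parameter value. This gives an AND gate, and Player 2's choice of move gives an OR gate. The main technical step, Lemma 6, shows that no other commitment does as well. It must account for perturbed probabilities, for rare events followed by large rewards, and for continuations meant for other parts of the game.

Finally, we turn an exponentially small preference of Player 2 into a constant difference for Player 1. There are two candidate opening moves, and the computation decides which is optimal. One of them usually leads to a promise of $2H$, which sustains an action pair that pays Player 1. The other does not.

## 2 Related Work

Conitzer and Sandholm [CS06] showed that optimal commitment in a single-shot game is tractable for two players and NP-hard for three. Zuo and Tang [ZT15] solved the two-player problem for infinitely repeated games. The closest work to ours is [CAK23], whose model we use and whose hardness theorem we strengthen. Their proof shows that the instance of [CS06] keeps a small gap when it is repeated. In our games, the computation is carried out by the repetition itself.

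Letchford and Conitzer [LC10] and Bošanský et al. [BBH+17] proved NP-hardness results for commitment in extensive-form games. The latter work shows that, with concurrent moves, commitment to behavioral strategies is hard while commitment to correlated strategies is easy. We also exploit the non-convexity that comes from the absence of a correlation device. Those reductions design a whole game tree, whereas we must use one matrix at every history.

Values can fail to converge in zero-sum stochastic games with compact action sets [Vig13] or with a hidden state [Zil16]. Long-run values are uncomputable in partially observable Markov decision processes [MHC03], and Ummels and Wojtczak [UW11] encode counter machines in the equilibrium payoffs of multiplayer stochastic games. All of these models have a state. Ours is a fixed finite game in which every action is observed.

Several of our tools are borrowed. Using promised payoffs as a state variable follows Abreu, Pearce and Stacchetti [APS90]. Enforcing play with a threat and a final reward follows [BK85, CAK23]. Adding a leader who controls nothing is a known device in rational verification; see [Bri26]. Real-time generation of the primes by a cellular automaton is due to Fischer [Fis65], and we use the version of Korec [Kor97].

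| | Value as $T\to\infty$ | Approximation at a given $T$ |
|---|---|---|
| 2 players [CAK23] | Converges to an LP optimum at rate $1/T$ | Error $C/T$ in polynomial time |
| 3 players [CAK23] | Not addressed | Inverse-polynomial error is NP-hard |
| **3 players (this paper)** | **Need not converge; the limit is uncomputable** | **Constant error below $1/2$ is PSPACE-hard** |

*Table 1: Worst-case results for the Stackelberg value of finitely repeated games.*

## 3 Notation and Preliminaries

**Definition 1 (Repeated Game).** A game $G$ gives each of three players at most $n$ actions. Payoffs lie in $[-1,1]$ and are multiples of $1/A$. The game is played for $T$ rounds, and all actions are revealed after each round. A *Game Playing Algorithm* (GPA) is a probability distribution over maps from histories to actions.

**Definition 2 (Stackelberg Value).** Players 1, 2 and 3 publicly commit to GPAs, in this order. Each maximizes its expected total payoff, anticipating the later players. Player 3 breaks ties in favor of Player 2 and then Player 1. Player 2 breaks ties in favor of Player 1. We write $\mathrm{val}_T(G)$ for Player 1's expected average payoff per round.

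From now on Player 1 has one action. A game is then a triple of matrices $M_1,M_2,M_3$, in which Player 2 picks the row and Player 3 picks the column. In all our games, $M_3$ has an all-zero row and an all-zero column. The row is Player 2's threat, and the column is Player 3's safe action.

**Definition 3 (Plan).** A *plan* $\pi$ of length $t\ge1$ consists of a distribution $x$ over rows, a column $j$ and, if $t>1$, a plan $\pi_i$ of length $t-1$ for each row $i$ in the support of $x$. It must satisfy

$$U(\pi):=\sum_i x_i\big(M_3(i,j)+U(\pi_i)\big)\ \ge\ \max_{j'}\,x^\top M_3e_{j'}, \tag{1}$$

where $U(\pi_i)=0$ if $t=1$. We call the $\pi_i$ its *children*. A plan is *optimal* if it maximizes Player 2's expected total payoff among plans of its length.

Thus $U(\pi)\ge0$ is the payoff promised to Player 3, and (1) says that the promise covers the best immediate deviation. The next lemma lets us work entirely with plans. Its proof is in Appendix A.

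**Lemma 1.** *Against an optimal GPA of Player 2, every deterministic best response that breaks ties in Player 2's favor induces an optimal plan. Moreover, $T\cdot\mathrm{val}_T(G)$ is the largest expected total payoff of Player 1 over optimal plans of length $T$.*

**Definition 4 (Cellular Automaton).** A cellular automaton has cells indexed by $\mathbb Z$ and a finite set of states, some of which are *marked*. At each step, every cell's new state is a fixed function of its own state and those of its two neighbors. A blank cell with blank neighbors stays blank, and all but finitely many cells are blank at time $0$. The automaton *accepts at time $t$* if cell $0$ is then in a marked state.

## 4 Repeated Games that Simulate Cellular Automata

Our main result is the following.

**Theorem 1.** *Let $\mathcal L$ be the set of times at which a given cellular automaton accepts, and let $\varepsilon\in(0,1)$ be rational. One can compute a rational $\theta\in[1-\varepsilon,1)$ and a three-player game $G$, in which Player 1 has one action and payoffs in $\{0,1\}$, such that for every $T\ge2$,*

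$$\mathrm{val}_T(G)=\begin{cases}\theta\,(1-2/T)&\text{if }T\in\mathcal L,\\ 0&\text{otherwise.}\end{cases}$$

*Furthermore, there are two columns $j_{\sf yes}\ne j_{\sf no}$ with the following property. In every strong Stackelberg equilibrium of the $T$-round game between Players 2 and 3, Player 3 opens with $j_{\sf yes}$ if $T\in\mathcal L$ and with $j_{\sf no}$ otherwise.*

We first express the automaton as a process on finite sets of numbers, and build a game from that process. We then exhibit plans that follow the process and show that no other plan does as well.

### 4.1 Scaling Systems

Fix an integer $m\ge2$, and put

$$N=2^m-1,\qquad H=2^{m+2},\qquad \eta=\frac1{8H},\qquad \zeta=1+2\eta,\qquad J=[1+\eta,\zeta].$$

**Definition 5 (Scaling System).** A *scaling system of width $m$* consists of a finite set $Z_1\subset J$, two points $z_{\sf yes},z_{\sf no}\in J$, and finitely many *rules*. A rule has a label $\ell\in\{1,\dots,m\}$, a domain $[a,b]\subseteq J$, and a multiplier $\gamma>0$ with $[\gamma a,\gamma b]\subseteq J$. All these numbers are rational, and $a=b$ is allowed. The system evolves by

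$$Z^\ell_{t+1}=\bigcup_{\text{rules with label }\ell}\gamma\cdot\big(Z_t\cap[a,b]\big),\qquad Z_{t+1}=\bigcap_{\ell=1}^m Z_{t+1}^\ell .$$

We also set $Z_1^\ell=Z_1$.

One step of a scaling system takes an AND of $m$ ORs. This is enough to evaluate the local rule of an automaton, as we show in Appendix B.1.

**Lemma 2.** *From a cellular automaton one can compute a scaling system such that, for every $T\ge2$, we have $z_{\sf yes}\in Z_{T-1}$ if and only if $T\in\mathcal L$, and $z_{\sf no}\in Z_{T-1}$ if and only if $T\notin\mathcal L$.*

### 4.2 Construction of a Game from a Scaling System

Decreasing $\varepsilon$ if necessary, assume that $1/\varepsilon$ is an integer, and let $c=\varepsilon/H^4$. Add two *output rules*, called yes and no, both with label $m+1$. Their domains are $\{z_{\sf yes}\}$ and $\{z_{\sf no}\}$, and their multipliers send these points to $\zeta$. They do not affect the sets $Z_t$. The *weight* of label $\ell$ is $k_\ell=2^{\ell-1}$.

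The game is made of *blocks*. Each block has its own rows and its own *home column*. A pair consisting of a block's row and that block's home column is *legal*, and every other pair is *illegal*.

A block may also have a *temptation* $g$, which is a maximum of finitely many affine functions of a distribution over its rows. For each such function $f$ we add a column in which Player 3 receives $f(e_i)$ against each row $i$ of the block.

The following blocks have one row each. There is a seed for every $\ell\le m$ and $z\in Z_1$, and its label is $\ell$. We count the seeds among the *payouts*.

| Block | $M_2$ on its legal pair | $M_3$ on its legal pair | Temptation |
|---|---|---|---|
| Low wait | $0$ | $0$ | $H$ |
| High wait | $0$ | $0$ | $2H$ |
| Low payout | $-4H$ | $H$ | none |
| High payout | $-5H$ | $2H$ | none |
| Seed $(\ell,z)$ | $-4H+ck_\ell z$ | $H-k_\ell z^2$ | none |

Each rule, including the output rules, has a block with two *main rows* $+,-$ and $m$ *side rows* $1,\dots,m$. For a rule with weight $k$, domain $[a,b]$ and multiplier $\gamma$, let

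$$p=\frac{ck\gamma}{N},\qquad \kappa=\frac{k\gamma^2}{N}.$$

Let $L$ be the least integer $L\ge H^4$ for which $L/4$ and $Lp$ are integers. For a distribution $x$ over the block's rows, define

$$\begin{aligned}
s(x)&=Na^2+(4x_+-1)\,N(b^2-a^2),\\
\delta(x)&=\max\big\{\tfrac14-x_+,\ x_+-\tfrac12,\ |x_1-p|,\ \dots,\ |x_m-p|\big\},\\
g(x)&=H-\kappa\,s(x)+L\,\delta(x).
\end{aligned}$$

The block has temptation $g$. On the legal pair in row $i$, the payoffs are $M_2=0$ and $M_3=-(\kappa-p)\,s(e_i)$. There is one exception: on the two main rows of the yes block, we add $H$ to $M_2$ and subtract $H$ from $M_3$ in the home column.

The intended distributions are those with $\delta(x)=0$. They give each side row probability $p$, and $s(x)$ sweeps out $[Na^2,Nb^2]$ as $x_+$ goes from $1/4$ to $1/2$.

To finish, add one spare row and one spare column, and set all remaining entries of $M_3$ to $0$. Let $P=\lceil10\max|M_3(i,j)|\rceil\ge20H$, and set $M_2=-P$ on every illegal pair. **Player 1 receives $1$ on the legal pair of the high wait, and $0$ everywhere else.** Dividing $M_2$ and $M_3$ by $P$ puts them in $[-1,1]$ without changing any preferences, so we analyze the unscaled matrices.

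We record some bounds for later use. We have $H\ge16$, $m\le H/8$, $3\le N=H/4-1$ and $|\gamma-1|\le\eta$. It follows that, for every rule and every $x$,

$$\begin{gathered}
N\le Na^2\le Nb^2\le N+\tfrac14,\qquad N-\tfrac14\le s(x)\le \tfrac H4,\qquad \kappa\le2,\\
p\le 2c\le \tfrac2{H^4},\qquad p\le\tfrac{\kappa}{10},\qquad (\kappa-p)s(x)\ge\tfrac12,\qquad g(x)\ge\tfrac H2 .
\end{gathered}\tag{2}$$

### 4.3 Plans that Follow the Scaling System

The *deficit* of a plan is $D=H-U$. Its *bonus* $W$ is $4H$ plus Player 2's expected total payoff, so optimal plans are those that maximize $W$. If a plan of length at least $2$ opens with $(x,j)$ and its children have values $(D_i,W_i)$, then

$$D=\sum_i x_i\big(D_i-M_3(i,j)\big),\qquad W=\sum_i x_i\big(W_i+M_2(i,j)\big). \tag{3}$$

Two plans exist at every length. The *low plan* repeats the low wait and ends with the low payout, and has $(D,W)=(0,0)$. The *high plan* repeats the high wait and ends with the high payout, and has $(D,W)=(-H,-H)$.

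**Lemma 3.** *Consider any rule, possibly an output rule, and any $y\in Z_t\cap[a,b]$. Some plan of length $t+1$ opens with the rule's block and has*

$$(D,W)=\big(k(\gamma y)^2,\ c^{t+1}k\gamma y\big).$$

*For the yes rule, this plan pays Player 1 an expected total of $(1-mp)(t-1)$.*

*Proof.* We use induction on $t$. For each $\ell\le m$ we have $y\in Z_t^\ell$, so there is a plan of length $t$ with values $(k_\ell y^2,c^tk_\ell y)$. It is a seed if $t=1$, and comes from the induction hypothesis otherwise. Make it the child of side row $\ell$. Give both main rows the low plan, or the high plan in the case of the yes block. Choose $x$ with $\delta(x)=0$ and $s(x)=Ny^2$.

Since $\sum_{\ell\le m}k_\ell=N$, equation (3) gives

$$D=(\kappa-p)Ny^2+pNy^2=k(\gamma y)^2,\qquad W=pc^tNy=c^{t+1}k\gamma y.$$

Thus $U=H-\kappa s(x)=g(x)>0$. Every column other than the block's temptation columns pays Player 3 at most $0$, so (1) holds.

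The side children never use the high wait. In the yes block, the main rows have total probability $1-mp$ and are followed by $t-1$ high waits. ∎

### 4.4 An Upper Bound for All Plans

We begin with two coarse lemmas, proved in Appendices B.2 and B.3. The first says that raising the promise above $H$ costs Player 2 at least one unit per unit, and raising it above $2H$ costs at least two. It also says that promising slightly less than $2H$ saves nothing.

**Lemma 4.** *Every plan has the following properties.*

*(a) $W\le D\le H$.*

*(b) $W\le2D+H$. If $W>-H$, then $W\le2D+H-1$.*

*(c) Every legal pair used in the last round is a payout.*

*(d) If $(D,W)=(0,0)$, then Player 1 receives nothing.*

The second lemma deals with illegal rows. By playing one with small probability and following it with a large reward, Player 2 can add any amount $\xi$ to the promise. The lemma shows that this costs at least $2\xi$.

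**Lemma 5.** *A plan of length at least $2$ with $W>0$ opens with the home column of a rule block, and gives that block's rows positive probability. Let $\bar x,\bar D,\bar W$ be the opening distribution and the two averages in (3), conditioned on those rows. Then for some $\xi\ge0$,*

$$D\ge\bar D-\xi,\qquad \bar D-\xi\le H-g(\bar x),\qquad W\le\bar W-2\xi .$$

*The last inequality is strict if the first round uses an illegal row.*

We can now show that the plans of Lemma 3 are the best possible, and that matching them requires following the scaling system.

**Lemma 6.** *Consider a plan of length $t$ with $W>0$. It opens with the home column of a seed if $t=1$, and of a rule block if $t\ge2$. Let $k$ be that block's weight, and let $w=W/c^t$. Then*

$$D\ge k\qquad\text{and}\qquad w\le\min\{k\zeta,\sqrt{kD}\}.$$

*Call the plan tight if the second inequality is an equality. A tight plan has the following properties.*

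*(i) If $t=1$, then $w/k\in Z_1$. If $t\ge2$, then $w=k\gamma y$ for some $y\in Z_{t-1}\cap[a,b]$.*

*(ii) Player 1 receives nothing, unless the plan opens with the yes block. In that case Player 1's expected total is at most $(1-mp)(t-2)$.*

*Proof.* We use induction on the length. By Lemma 4(c), a plan of length $1$ with $W>0$ mixes a seed $(\ell,z)$ with illegal rows, of total probability $\iota$ say. Then

$$(D,W)=(1-\iota)(kz^2,ckz)+\iota\,(H,4H-P).$$

So $D\ge kz^2\ge k$ and $w\le kz\le\min\{k\zeta,\sqrt{kD}\}$. Tightness forces $w=kz$, and Player 1 is not paid.

Now consider a plan of length $t+1$, and apply Lemma 5. Write $x$ for $\bar x$, and let $s=s(x)$ and $\delta=\delta(x)$. Let $(D_i,W_i)$ be the values of the children, except that on the main rows of the yes block we add $H$ to both coordinates. Lemma 5 then reads

$$D\ge(\kappa-p)s+\sum_i x_iD_i-\xi,\qquad \sum_i x_iD_i-\xi\le ps-L\delta,\qquad W\le\sum_i x_iW_i-2\xi. \tag{4}$$

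Let $I$ be the set of rows with $x_i>0$ and $W_i>0$.

**Step 1: $\delta$ is small, and $I$ contains only side rows.** Let $\mu=2$ for the yes block and $\mu=1$ for the other blocks. Then:

- $W_i\le\mu D_i+H$ on side rows;
- $W_i\le\mu D_i$ on main rows;
- $W_i\le\mu(D_i-\frac12)$ on main rows in $I$.

For the yes block, all three follow from Lemma 4(b). For the other blocks, the first two follow from Lemma 4(a). The third holds because the induction hypothesis gives $D_i\ge1$ and $W_i\le cH/2\le\frac12$.

Let $\rho$ be the total probability of the main rows in $I$. The side rows have total probability at most $m(p+\delta)$, so (4) gives

$$0<W/\mu\le ps-L\delta+Hm(p+\delta)-\rho/2 .$$

Hence $(L-Hm)\delta+\rho/2<p(s+Hm)\le pH^2/4$. Since $L-Hm\ge H^4/2$, we obtain $\delta<p/H^2$ and $\rho<1/H^2$. Each main row now has probability more than $1/5$, so neither is in $I$.

**Step 2: the children in $I$ have total weight at most $N$, and $D\ge k$.** The induction hypothesis applies to each child $i\in I$. Let $k^{(i)}$ be its weight, let $w_i=W_i/c^t$, and put

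$$K=\sum_{i\in I}k^{(i)},\qquad S=\sum_{i\in I}D_i,\qquad Y=\sum_{i\in I}w_i,\qquad \omega=\xi+\sum_{i\notin I}x_i\max\{0,-D_i\}.$$

For $i\notin I$ in the support of $x$, Lemma 4(a) gives $W_i\le\min\{0,D_i\}$. Therefore

$$W\le\sum_{i\in I}x_iW_i-\omega\le c^t(p+\delta)Y-\omega. \tag{5}$$

Since $W>0$, this shows that $\omega<m\cdot2p\cdot cH/2\le p/4$.

The middle inequality of (4) gives $(p-\delta)S+L\delta\le ps+\omega$, and in particular $S\le H$. Let $s_0$ be the point of $[Na^2,Nb^2]$ nearest to $s$. As $s$ has slope at most $1$ in $x_+$, we have $|s-s_0|\le\delta$. The first two inequalities of (4) now yield

$$s_0\ge S+\frac{L\delta/2-\omega}{p},\qquad D\ge(\kappa-p)s_0+pS-(H+2)\delta-\omega. \tag{6}$$

The first of these gives $K\le S\le N+\frac12$. Since $K$ is an integer, $K\le N$. The second gives

$$D\ge\kappa Na^2-pH\ge k(1+\eta)^2-pH\ge k .$$

**Step 3: the square-root bound.** Let $R=\min\{s_0,D/\kappa\}$, which lies in $[N/2,2N]$. Dividing the second inequality of (6) by $\kappa$ and substituting the first gives

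$$\frac D\kappa\ \ge\ S+\Big(1-\frac p\kappa\Big)\frac{L\delta/2-\omega}{p}-\frac{(H+2)\delta+\omega}{\kappa}\ \ge\ S+\frac{4H\delta-2\omega}{p}.$$

Here we used $p\le\kappa/10$ and $L\ge H^4$. By (6), the final expression is also a lower bound on $s_0$, and hence on $R$.

The function $u\mapsto\sqrt{Nu}$ is strictly concave, and its slope at $R$ lies in $[\frac13,1]$. By the induction hypothesis and the Cauchy–Schwarz inequality,

$$Y\le\sum_{i\in I}\sqrt{k^{(i)}D_i}\le\sqrt{KS}\le\sqrt{NS}\le\sqrt{NR}-\frac{4H\delta}{3p}+\frac{2\omega}p. \tag{7}$$

Define $y=W/(c^tpN)$, so that $w=W/c^{t+1}=k\gamma y$. We have $Y\le\sqrt{NS}\le H$ and $c^t\le\frac14$. So (5) and (7) give

$$Ny\le Y+\frac{H\delta}p-\frac{4\omega}p\le\sqrt{NR}-\frac{H\delta}{3p}-\frac{2\omega}p. \tag{8}$$

Thus $w\le k\gamma\sqrt{R/N}$. This is at most $k\gamma b\le k\zeta$ because $R\le Nb^2$. It is at most $\sqrt{kD}$ because $R\le D/\kappa$.

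**Step 4: the equality case.** Suppose that the plan is tight. Then $Ny=\sqrt{NR}$, so (8) forces $\delta=\omega=0$, and every inequality in (5) and (7) is an equality. By Lemma 5, the first round uses no illegal row.

Equality in (7) gives $K=N$ and $S=R=Ny^2$. It also gives $D_i=k^{(i)}y^2$ and $w_i=k^{(i)}y$ for all $i\in I$, so each of these children is tight.

The only way to write $2^m-1$ as a sum of at most $m$ powers of two is its binary expansion, since merging two equal terms shortens the sum. So $I$ contains all $m$ side rows, and their children carry each of the labels $1,\dots,m$ once. By the induction hypothesis, $y\in Z_t^\ell$ for every $\ell$, and so $y\in Z_t$.

If $s_0>S$, then (6) would give $D/\kappa>S$, contradicting $R=S$. Hence $s=s_0=S=Ny^2$, and $y\in[a,b]$. This proves (i).

On the main rows, $\omega=0$ gives $D_i\ge0$. The middle inequality of (4) now reads $\sum_ix_iD_i\le pS$, which forces $D_i=0$. Equality in (5) forces $W_i=0$. Outside the yes block, these children pay Player 1 nothing, by Lemma 4(d). In the yes block they have total probability $1-mp$, and each pays at most $t-1$, by Lemma 4(c). The side children pay nothing by the induction hypothesis, and neither does the first round. This proves (ii). ∎

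### 4.5 The Value of the Game

Let $\theta=1-mp$, where $p$ is the parameter of the yes block. By (2), $1-\varepsilon\le\theta<1$.

**Lemma 7.** *Let $T\ge2$, and suppose that $Z_{T-1}$ contains at least one of $z_{\sf yes}$ and $z_{\sf no}$. Then every optimal plan of length $T$ opens with an output block whose point lies in $Z_{T-1}$. The value $\mathrm{val}_T(G)$ is $\theta(1-2/T)$ if $z_{\sf yes}\in Z_{T-1}$, and is $0$ otherwise.*

*Proof.* By Lemma 3, each output rule whose point lies in $Z_{T-1}$ gives a plan with $W=c^T2^m\zeta$. By Lemma 6, no plan does better, and any plan that does as well is tight and has weight $2^m$. Lemma 6(i) gives the first claim.

If $z_{\sf yes}\notin Z_{T-1}$, then no optimal plan pays Player 1, by Lemma 6(ii). Otherwise, Lemmas 3 and 6(ii) show that the most an optimal plan pays Player 1 is $\theta(T-2)$. Lemma 1 completes the proof. ∎

Theorem 1 follows from Lemmas 1, 2 and 7, with $j_{\sf yes}$ and $j_{\sf no}$ the home columns of the two output blocks.

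Korec [Kor97] gives a nearest-neighbor cellular automaton, started with a single non-blank cell, whose cell $0$ is in a designated state at time $t$ exactly when $t$ is prime. Applying Theorem 1 to it gives the following.

**Corollary 1.** *There is a three-player game $G$ with $\mathrm{val}_T(G)\ge0.99\,(1-2/T)$ for every prime $T$, and $\mathrm{val}_T(G)=0$ for every composite $T$.*

**Corollary 2.** *Consider three-player games in which Player 1 has payoffs in $\{0,1\}$ and the limit $v(G)=\lim_T\mathrm{val}_T(G)$ exists. For any constant $\alpha<1/2$, no algorithm approximates $v(G)$ within $\alpha$ on all such games. No algorithm computes, for all such games, a horizon beyond which $|\mathrm{val}_T(G)-v(G)|\le1/4$.*

*Proof.* Given a Turing machine, take the standard cellular automaton that simulates it on a blank tape. Let halting create a marked state that persists and spreads to both neighbors, and mark no other state. If the machine never halts, then $\mathcal L$ is empty. Otherwise $\mathcal L$ contains all large times, and none before the machine halts.

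Apply Theorem 1 with $\varepsilon<\min\{1-2\alpha,1/2\}$. The limit exists in both cases. It is $0$ in the first and $\theta>\max\{2\alpha,1/2\}$ in the second, so an $\alpha$-approximation decides halting.

If the machine halts and $\mathrm{val}_T(G)$ is within $1/4$ of the limit for some $T\ge2$, then $T\in\mathcal L$. A computable horizon would therefore bound the halting time. ∎

## 5 Hardness of Any Nontrivial Constant Approximation

We now fix the horizon as part of the input.

**Theorem 2.** *For every constant $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish $\mathrm{val}_T(G)=0$ from $\mathrm{val}_T(G)\ge1-\varepsilon$ in three-player games. This holds even if $n$, $A$ and $T$ are written in unary, and Player 1 has one action and payoffs in $\{0,1\}$.*

We reduce from the truth of quantified Boolean formulas in prenex conjunctive normal form, which is PSPACE-complete [SM73]. Say that a scaling system has *denominator $E$* if the following are all multiples of $1/E$: the points of $Z_1$, the numbers $z_{\sf yes},z_{\sf no},\zeta$, and the numbers $a,b,\gamma a,\gamma b$ of every rule. The next lemma, proved in Appendix C, represents truth assignments by products of ratios of nearby primes.

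**Lemma 8.** *From a quantified Boolean formula $\Phi$ one can compute in polynomial time a scaling system of width $2$, a denominator $E$ for it, and an integer $t_0$, with $E$ and $t_0$ polynomially bounded. For all $t\ge t_0$ we have $z_{\sf no}\in Z_t$, and $z_{\sf yes}\in Z_t$ if and only if $\Phi$ is true.*

*Proof of Theorem 2.* Build the game of Section 4.2 from this system, with $\varepsilon/2$ in place of $\varepsilon$. Take any $T\ge\max\{t_0+1,4/\varepsilon\}$. By Lemma 7, the value is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$ if $\Phi$ is true, and is $0$ otherwise.

It remains to bound the size of the game. The numbers $m,H,c$ are constants, so each block has constant size. The quantity $\kappa s(e_i)$ is an integer combination of $(\gamma a)^2$ and $(\gamma b)^2$. Likewise, $ps(e_i)$ is an integer combination of $c(\gamma a)a$ and $c(\gamma b)b$. By the choice of $L$, every payoff is therefore a multiple of $c/E^2$.

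The integer $4N(aE)/c$ meets the requirements on $L$, so $L=O(E)$ and $P=O(E)$. After scaling, the granularity is $A=PE^2/c=O(E^3)$. ∎

The gap persists at all larger horizons, so for any fixed $k$ we may take a polynomially large $T$ with $A^k/T^{1/k}<1/4$. Theorem 2 thus gives the three-player hardness theorem of [CAK23] under the weaker assumption $\mathrm P\ne\mathrm{PSPACE}$.

## A Proofs from Section 3

### Proof of Lemma 1

In a finite game with perfect recall, mixed and behavioral strategies induce the same distributions of play [Kuh53]. We may therefore regard Player 2's GPA as assigning a distribution over rows to each history. All payoffs are linear in Player 3's mixture, so some deterministic best response obeys the tie-breaking rule.

Fix any deterministic best response, and a history reached with positive probability. There Player 3 could play the best column for the current round and the zero column afterwards. Its actual continuation payoff is at least as large, which is (1). So the play forms a plan.

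Conversely, given a plan, let Player 2 follow it and switch permanently to the zero row if Player 3 ever departs from it. A first departure earns Player 3 at most the right side of (1) from then on. By backward induction, following the plan is a best response. Since ties favor Player 2, Player 2 gets at least the plan's payoff.

Hence Player 2's best achievable payoff is that of an optimal plan, and optimal GPAs induce optimal plans. If Player 2 implements an optimal plan as above, Player 3's remaining ties favor Player 1, who gets at least that plan's payoff. Player 2's ties also favor Player 1, which gives the formula for the value. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 2

We pass through an intermediate model. A *network* of dimension $d$ and width $m$ has a finite set $Q$ of *wires* and a finite initial set $X_1\subset Q\times\mathbb Z^d$. Each wire has $m$ *clauses*. A clause is a finite, possibly empty, set of pairs $(q',v)$ with $q'\in Q$ and *shift* $v\in\mathbb Z^d$.

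We put $(q,u)$ in $X_{t+1}$ if every clause of $q$ contains a pair $(q',v)$ with $(q',u+v)\in X_t$. When $(q,u)\in X_t$, we say that $q$ *holds at* $u$ at time $t$.

**From the automaton to a network.** Let $C_t$ be the configuration at time $t$, and choose $r\ge0$ so that $C_2$ is blank outside $[-r,r]$. Then $C_{t+1}$ is blank outside $[-r_t,r_t]$, where $r_t=r+t-1$.

We take $d=1$, with one wire for each state, two marker wires, and wires $\sf yes$ and $\sf no$. We maintain the invariant that $X_t$ consists exactly of the following.

- At each $u$ with $|u|\le r_t$, the wire $C_{t+1}(u)$ holds. So does $\sf yes$ if that state is marked, and $\sf no$ if it is not.
- The left marker holds at $-r_t-1$ and $-r_t-2$. The right marker holds at $r_t+1$ and $r_t+2$.

This defines $X_1$. Each marker copies itself one place outward at each step. A state wire $\sigma$ is to hold at $u$ if, one step earlier, state or marker wires held at $u-1,u,u+1$ which the local rule sends to $\sigma$, reading markers as blanks. Three such wires are present exactly when $|u|\le r_t+1$. The wires $\sf yes$ and $\sf no$ are defined in the same way, so the invariant is preserved.

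Each of these conditions is an OR of ANDs, and distributivity turns it into an AND of ORs. Repeating clauses gives every wire the same number $m\ge2$ of them.

**From the network to a scaling system.** Number the wires $0,\dots,|Q|-1$. Choose a rational $\beta\in(1,2)$ with $(1+\eta)\beta^{2|Q|}\le\zeta$. Let $z_q=(1+\eta)\beta^{2q}$ and $J_q=[z_q,\beta z_q]$. These are disjoint subintervals of $J$.

A *code* of $(q,u)$ is a point of $J_q$ of the form $(1+\eta)2^u\beta^e$ with $e\in\mathbb Z$. Every pair has one or two codes, and $z_q$ is a code of $(q,0)$. Since $\beta$ is rational and is not an integer power of $2$, the equation $2^u\beta^e=1$ forces $u=e=0$. So no point is a code of two different pairs.

Consider each $(q',v)$ in the $\ell$-th clause of a wire $q$, and each number $\gamma=2^{-v}\beta^e$ for which $J_{q'}\cap\gamma^{-1}J_q$ is nonempty. There are finitely many. Create a rule with label $\ell$, multiplier $\gamma$, and that intersection as its domain.

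Such a rule sends a code of $(q',u+v)$ in its domain to a code of $(q,u)$. Conversely, given any code of $(q',u+v)$ and any code of $(q,u)$, one of these rules sends the first to the second.

Let $Z_1$ be the set of codes of $X_1$. If $Z_t$ is the set of codes of $X_t$, then $Z^\ell_{t+1}$ is the set of codes of pairs whose $\ell$-th clause is satisfied. Hence $Z_{t+1}$ is the set of codes of $X_{t+1}$. Taking $z_{\sf yes}$ and $z_{\sf no}$ to be the points $z_q$ of those two wires proves the lemma. ∎

### B.2 Proof of Lemma 4

Suppose that a last round uses the home column of a wait or rule block, and gives positive probability to that block's rows. By (2), the home column pays Player 3 at most $0$, while some temptation column pays a positive amount. This contradicts (1) and proves (c).

The bound $D\le H$ holds because $U\ge0$. We prove the rest of (a) and (b) by induction on the length.

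At length $1$, the point $(D,W)$ is a convex combination of at most one payout point and some illegal points. The payout points are $(0,0)$, $(-H,-H)$ and $(k_\ell z^2,ck_\ell z)$. The illegal points have the form $(H-M_3(i,j),\,4H-P)$. All of these satisfy $W\le D$ and $W\le2D+H$, and all but $(-H,-H)$ satisfy $W\le2D+H-1$. If $(-H,-H)$ occurs, then $W\le-H$.

For longer plans, observe that every pair other than the two legal waits satisfies

$$M_2(i,j)+\mu M_3(i,j)\le-\mu/2\qquad\text{for }\mu\in\{1,2\}. \tag{9}$$

This follows from (2) for rule blocks, from the table for payouts, and from the choice of $P$ for illegal pairs. For the waits, the left side is $0$. By (3),

$$W-\mu D=\sum_i x_i\Big[\big(M_2(i,j)+\mu M_3(i,j)\big)+\big(W_i-\mu D_i\big)\Big]. \tag{10}$$

By induction, each bracket is at most $0$ when $\mu=1$, and at most $H$ when $\mu=2$. This gives (a) and the first part of (b).

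When $\mu=2$, the bracket is at most $H-1$ unless $(i,j)$ is a legal wait. If a legal wait is used, then every other row $i'$ is illegal and has $M_2(i',j)+W_{i'}\le H-P<-H$. So $W>-H$ forces $W_i>-H$ on the wait row, and by induction its bracket is also at most $H-1$. This completes (b).

For (d), suppose that $W=D=0$. Applying (9) and (10) repeatedly with $\mu=1$ shows that every pair used before the last round is a legal wait. Wait blocks have one row and pay Player 3 nothing, so the promise stays equal to $H$. By (1), the high wait requires a promise of at least $2H$, so it is never used. ∎

### B.3 Proof of Lemma 5

Every child has $W_i\le H<P$. Since $W>0$, the opening column is the home column of some block, and that block's rows have probability $1-\iota>0$.

Let $U^\circ\ge0$ be the average promise of the children of illegal rows, taken to be $0$ if $\iota=0$. Put $\xi=\iota U^\circ/(1-\iota)$. Illegal rows pay Player 3 nothing in this column, so

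$$U=(1-\iota)(H-\bar D+\xi).$$

Since $U\ge0$, it follows that $U\le H-\bar D+\xi$, which is $D\ge\bar D-\xi$. If the block has a temptation, then (1) gives $U\ge(1-\iota)g(\bar x)$, which is $\bar D-\xi\le H-g(\bar x)$.

By Lemma 4(b), the illegal rows contribute at most $\iota(3H-P-2U^\circ)\le-2\iota U^\circ$ to $W$. Hence

$$0<W\le(1-\iota)(\bar W-2\xi).$$

So $W\le\bar W-2\xi$, with strict inequality if $\iota>0$.

It remains to exclude the other kinds of block. For a payout, $\bar W\le-4H+1+H<0$. For a wait, $g\ge H$ gives $\bar D\le\xi$, and Lemma 4(a) gives $\bar W\le\bar D$. In both cases $\bar W-2\xi\le0$, a contradiction. ∎

## C Proofs from Section 5

### Proof of Lemma 8

Let $\Phi$ have variables $y_1,\dots,y_d$, quantified in that order, and $r$ clauses.

**From the formula to a network.** We build a network of dimension $d$ and width $2$, in the sense of Appendix B.1. In such a network, a wire can take an OR of shifted wires, or an AND of two such ORs.

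- The wire $\sf no$ copies itself, and $X_1=\{({\sf no},0)\}$.
- For each literal $\lambda$ there are wires $\lambda^1,\dots,\lambda^d$, and we write $\lambda^0={\sf no}$. The wire $\lambda^i$ holds at $u$ if $\lambda^{i-1}$ held at $u-\sigma e_i$ for some value $\sigma\in\{0,1\}$ of $y_i$ that does not falsify $\lambda$. Eventually $\lambda^d$ holds exactly at the assignments that satisfy $\lambda$.
- A chain of $r$ wires, with zero shifts, takes the AND of the clauses of $\Phi$ one at a time, reading each literal $\lambda$ from $\lambda^d$. Call the last of these wires $\varphi_d$.
- If $y_i$ is universal, the wire $\varphi_{i-1}$ holds at $u$ if $\varphi_i$ held at both $u$ and $u+e_i$. If $y_i$ is existential, one of the two suffices. We set ${\sf yes}=\varphi_0$.

Apart from the loop at $\sf no$, the network is acyclic, so $X_t$ is constant for $t\ge t_0=2d+r+1$. From then on, $\varphi_i$ holds at $(y_1,\dots,y_i,0,\dots,0)$ exactly when the remaining quantified formula is true under that partial assignment. In particular, $\sf yes$ holds at $0$ exactly when $\Phi$ is true.

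All shifts are $0$ or $\pm e_i$. Wires only ever hold at points of $\{-1,0,1\}^d$, because each coordinate is raised at most once and lowered at most once.

**From the network to a scaling system.** Number the wires $0,\dots,|Q|-1$, and put

$$h=\frac{\eta}{8|Q|},\qquad z_q=1+\eta+(8q+4)h .$$

The intervals $[z_q-3h,z_q+3h]$ are disjoint and lie in $J$.

By Chebyshev's estimate, $[X,2X]$ contains $\Omega(X/\log X)$ primes. Divide this interval into $2d/h$ equal parts. For some $X$ polynomial in $d/h$, one part contains $d+1$ primes $\pi_0<\dots<\pi_d$, which a sieve finds in polynomial time.

For $u\in\mathbb Z^d$, write $\chi(u)=\prod_{i=1}^d(\pi_i/\pi_0)^{u_i}$. The map $\chi$ is injective by unique factorization. Since $1<\pi_i/\pi_0\le1+h/(2d)$, it sends $\{-1,0,1\}^d$ into $[1-h,1+h]$. We code $(q,u)$ by $z_q\chi(u)$, and take $Z_1=\{z_{\sf no}\}$.

For each $(q',v)$ in the $\ell$-th clause of $q$, write $v=v^+-v^-$ in terms of its positive and negative parts. Create a rule with label $\ell$ and

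$$\gamma=\frac{z_q}{z_{q'}}\,\chi(-v),\qquad [a,b]=z_{q'}\,\chi(v^+)\,[1-2h,1+2h].$$

Its image is $z_q\,\chi(v^-)\,[1-2h,1+2h]$. The domain contains $z_{q'}[1-h,1+h]$ and lies within $3h$ of $z_{q'}$, and the image lies within $3h$ of $z_q$.

Among the codes of $X_t$, the rule therefore applies exactly to those of wire $q'$. It sends the code of $(q',u+v)$ to the code of $(q,u)$. Images that belong to different wires are disjoint, and $\chi$ is injective. As in Appendix B.1, it follows by induction that $Z_t$ is the set of codes of $X_t$.

Finally, $1/h$ is an integer, and $\zeta$ and all the $z_q$ are multiples of $h$. Each $\chi(v^\pm)$ is a multiple of $1/\pi_0$. So the system has denominator $E=\pi_0/h^2$, which is polynomially bounded. ∎
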